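# Sensing Error Limits of Distributed Control for VTOL UAVs in a Straight Virtual Tube

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed controller of Quan et al. takes any number $M$ of Unmanned Aerial Vehicles (UAVs) through a straight virtual tube without conflict when sensing is exact. This paper asks how much sensing error that guarantee can survive. The UAVs have unequal maximum speeds and start outside each other's avoidance range, and the regularization constants of the barrier functions are sufficiently small. First, if the avoidance radius is less than three safety radii, a constant bias of order $M^{-3/2}$ removes almost the whole safety distance between two UAVs in a long tube. Secondly, if the tube width is not a multiple of the safety diameter, the guarantee survives all time-varying errors below a smaller constant times $M^{-3/2}$. Under both conditions, the exponent $3/2$ is therefore exact. Thirdly, no pairwise repulsion of fixed range, used in the same controller, tolerates more than order $1/M$. For the same tube widths, the original barrier functions attain this order when their gains are multiplied by $M$.

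**Index Terms:** Distributed control, swarm, UAVs, virtual tube, sensing error, lower bound.

## I. Introduction

Dense low-altitude traffic calls for controllers whose guarantees do not deteriorate as UAVs are added. In [1], Quan, Fu, Li, Wei, Gao and Cai model an airway as a straight *virtual tube* and give a simple controller for Vertical TakeOff and Landing (VTOL) UAVs. Each UAV adds a forward term, a repulsion from each neighbor and a repulsion from the tube edge, and then saturates the sum at its own maximum speed. With exact sensing, all UAVs pass the tube without conflict. The barrier functions remain finite inside the safety area, so that UAVs can recover from conflicts caused by estimation errors or delays. The design has since been carried over to curved tubes [2] and to tubes with obstacles [3].

How much error this controller tolerates is not settled by earlier work, which falls into two groups.

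- *Enlarging the safety radius.* The separation principle of [4], to which [2] defers the treatment of uncertainty, adds a term depending on the error bounds to the safety radius. It requires the controller to keep the *estimated* distances above a threshold. Whether the controller of [1] does so in a large swarm has to be decided separately.
- *Error growth in vehicle strings.* Errors are amplified along linear bidirectional strings [5], and measurement offsets accumulate with the string length [6]. Impossibility results for nonlinear strings under disturbances are given in [7], and inconsistent measurements make gradient formations drift [8]. The idea that small inconsistencies accumulate comes from this literature. These works do not give the error at which a saturated barrier controller fails, or a matching guarantee for planar motion between two edges.

This paper determines the order of that error. In the following, $r_{\rm s}$, $r_{\rm a}$ and $r_{\rm t}$ are the safety radius, the avoidance radius and the tube half-width. Maximum speeds range over a fixed interval, the UAVs start with no repulsion acting on them, and the regularization constants are sufficiently small.

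- *A constant bias defeats the barrier* (Theorem 1). If $r_{\rm a}<3r_{\rm s}$, a bias of order $M^{-3/2}$ brings the filtered positions of two UAVs almost together in a long tube. With the radii and gains of the 40-UAV simulation in [1], a bias of 2.8 mm can reduce a safety distance of 40 m to less than 8 cm.
- *The exponent is exact* (Theorem 2 and Corollary 1). If $r_{\rm t}/r_{\rm s}$ is not an integer, errors below $cM^{-3/2}$ cause neither conflict nor trapping. The constant $c$ does not depend on the tube length.
- *Redesign gains at most a factor of order $\sqrt M$* (Theorem 3). No pairwise repulsion of fixed range tolerates more than order $1/M$ in this controller. For the same tube widths, gains proportional to $M$ attain this order.

These limits concern controllers that add pairwise repulsions. They do not apply to set-based avoidance methods such as [9].

Section II formulates the problem, and Section III states two lemmas. Sections IV–VI prove the three theorems. Section VII evaluates the bounds numerically, Section VIII concludes, and Section IX is an appendix containing the proofs of the lemmas.

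## II. Problem Formulation

### A. UAV Control Model

As in [1], the $i$th UAV satisfies $\dot{\mathbf p}_i=\mathbf v_i$ and $\dot{\mathbf v}_i=-l_i(\mathbf v_i-\mathbf v_{{\rm c},i})$ in $\mathbb R^2$. Its *filtered position* $\boldsymbol\xi_i=(x_i,y_i)=\mathbf p_i+\mathbf v_i/l_i$ then satisfies
$$\dot{\boldsymbol\xi}_i=\mathbf v_{{\rm c},i}.$$
Its maximum speed $v_{{\rm m},i}$ lies in $[\underline v,\bar v]$, where $\underline v>0$ and $w=\bar v-\underline v>0$. The function ${\rm sat}(\cdot,a)$ is the projection onto the ball of radius $a$ about the origin.

The tube is the band $|y|\le r_{\rm t}$ with finishing line $x=\ell$, and $\mathbf e_1,\mathbf e_2$ are the coordinate vectors. The radii satisfy $0<r_{\rm s}<r_{\rm a}<r_{\rm t}$. Put
$$\Delta=r_{\rm a}-r_{\rm s},\qquad D=r_{\rm a}+r_{\rm s},\qquad b=r_{\rm t}-r_{\rm s}.$$

### B. Controller with Sensing Errors

Let $\sigma(g)=1-3(g/\Delta)^2+2(g/\Delta)^3$ on $[0,\Delta]$, with $\sigma=1$ to the left of this interval and $\sigma=0$ to the right. Let $s(x)$ be $\min(x,1)$ with its corner rounded by a circular arc of radius $\epsilon_{\rm s}$. Thus $s'$ is Lipschitz, $0\le s'\le1$, $s(x)=x$ for $x\le1-\epsilon_{\rm s}$, and $s(x)=1$ for $x\ge1+\epsilon_{\rm s}$. The barrier functions of [1] are
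$$V_{\rm m}(d)=\frac{k_2\,\sigma(d-2r_{\rm s})}{(1+\epsilon_{\rm m})d-2r_{\rm s}\,s\!\left(\frac{d}{2r_{\rm s}}\right)},\qquad V_{\rm t}(y)=\frac{k_3\,\sigma(b-y)}{b-y\,s\!\left(\frac{b}{y+\epsilon_{\rm t}}\right)}.$$
The regularization constants are positive, and we write $\epsilon=\max\{\epsilon_{\rm m},\epsilon_{\rm s},\epsilon_{\rm t}\}$. The repulsion $f=-V_{\rm m}'$ is nonnegative, locally Lipschitz on $(0,\infty)$, and zero on $[D,\infty)$.

The $i$th UAV measures the relative positions of the others and its own position as
$$\hat{\mathbf z}_{ij}=\boldsymbol\xi_j-\boldsymbol\xi_i+\boldsymbol\delta_{ij}(t),\qquad(\hat x_i,\hat y_i)=\boldsymbol\xi_i+\boldsymbol\delta_{ii}(t).$$
With $\alpha_i(x)={\rm sat}(k_1(\ell-x),v_{{\rm m},i})$, its command is $\mathbf v_{{\rm c},i}={\rm sat}(\hat{\mathbf F}_i,v_{{\rm m},i})$, where
$$\hat{\mathbf F}_i=\alpha_i(\hat x_i)\mathbf e_1-\sum_{j\ne i}f(\|\hat{\mathbf z}_{ij}\|)\frac{\hat{\mathbf z}_{ij}}{\|\hat{\mathbf z}_{ij}\|}-V_{\rm t}'(|\hat y_i|)\,{\rm sgn}(\hat y_i)\,\mathbf e_2.\tag{1}$$
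Without errors, this is the controller of [1] for the basic passing problem.

### C. Error Tolerance Problem

**Assumption 1.** The errors are measurable functions of time, and $\|\boldsymbol\delta_{ij}(t)\|\le\eta$ for all $i,j,t$.

**Assumption 2.** Initially, $\|\boldsymbol\xi_i-\boldsymbol\xi_j\|\ge D$ for $i\ne j$, $|y_i|\le r_{\rm t}-r_{\rm a}$ and $x_i<\ell-\epsilon_0$, where $\epsilon_0>0$ is fixed.

**Assumption 3.** A UAV is removed when $x_i$ reaches $\ell-\epsilon_0$.

The level $\eta$ is *tolerated* if every UAV is removed in finite time and, until removal,
$$\|\boldsymbol\xi_i-\boldsymbol\xi_j\|>2r_{\rm s}\quad(i\neq j),\qquad|y_i|<b.$$
This must hold for every $\ell$, all maximum speeds in $[\underline v,\bar v]$, and all initial conditions and errors allowed by Assumptions 1–3. The problem is to find the supremum $\eta^*(M)$ of the tolerated levels.

**Remark 1.** Assumption 2 excludes initial conditions that are already on the verge of conflict. Assumption 3 is the removal rule of [1], applied here to the filtered position.

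## III. Preliminaries

### A. Shape of the Repulsion

The repulsion has a tall, narrow peak near the safety distance. Behind the peak, it does not regain that height until the distance is almost zero.

**Lemma 1.** Suppose $20r_{\rm s}\epsilon\le\min\{\Delta,r_{\rm s}\}$, and let $d_{\rm c}=2r_{\rm s}(1+\epsilon)$. Then

(i) $f$ is nonincreasing on $[d_{\rm c},\infty)$, and $f(d)\le 5k_2/\big(4(d-2r_{\rm s})^2\big)$ there;

(ii) $f(d_{\rm c})\ge k_2/(26r_{\rm s}^2\epsilon^2)$;

(iii) there exists $d_{\rm p}\in[2r_{\rm s}(1-\epsilon),d_{\rm c}]$ such that $f(d)\le f(d_{\rm p})$ for all $d\ge4r_{\rm s}\sqrt\epsilon$.

*Proof.* See Appendix A. $\square$

### B. Clearances and Net Forces

To allow retuning, write $k_2=\lambda\bar k_2$ and $k_3=\lambda\bar k_3$. Here and in Section V, $C$ denotes positive constants that depend only on
$$r_{\rm s},\ r_{\rm a},\ r_{\rm t},\ k_1,\ \bar k_2,\ \bar k_3,\ \epsilon_0,\ \underline v,\ \bar v.\tag{2}$$

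The *clearance* of two UAVs is $g=\|\boldsymbol\xi_i-\boldsymbol\xi_j\|-2r_{\rm s}$. The clearance of a UAV and the tube edge is $g=b-|y_i|$. A pair of either kind is a *contact* if $g\le2\Delta$. Let $g_*$ be the least clearance of a contact, or $2\Delta$ if there is no contact. When all clearances are positive, the safety discs are disjoint, so each UAV belongs to at most $C$ contacts.

Let $\epsilon\le1$ and $\gamma=(2r_{\rm t}+1)\epsilon$. For $g\ge\gamma$, the factor $s$ equals $1$ in both barrier functions. Each of them then has the form
$$\phi(g)=\frac{\lambda K\sigma(g)}{g+g_0},\qquad0\le g_0\le g,$$
with $K=\bar k_2/(1+\epsilon_{\rm m})$ or $K=\bar k_3$. Let $\varphi=-\phi'$. Since $\sigma=0$ for $g\ge\Delta$ and $\sigma\ge1/2$ for $g\le\Delta/2$, we have, for $g\ge\gamma$,
$$\phi\le\frac{C\lambda}{g},\qquad0\le\varphi\le\frac{C\lambda}{g^2},\qquad|\varphi'|\le\frac{C\lambda}{g^3}\ \text{ a.e.},\tag{3}$$
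$$\frac\lambda g\le C(\phi+\lambda),\qquad\frac\lambda{g^2}\le C(\varphi+\lambda).\tag{4}$$

Define
$$U=\sum_{i<j}V_{\rm m}(\|\boldsymbol\xi_i-\boldsymbol\xi_j\|)+\sum_iV_{\rm t}(|y_i|),\qquad\mathbf G_i=-\nabla_{\boldsymbol\xi_i}U,\qquad S=\sum_i\|\mathbf G_i\|.$$
The next lemma says that a strong repulsion cannot be hidden by cancellation, however many UAVs there are.

**Lemma 2.** Suppose that $r_{\rm t}/r_{\rm s}$ is not an integer and that all clearances are at least $\gamma$. Then $\lambda/g_*^2\le C(S+\lambda)$.

*Proof.* See Appendix B. $\square$

## IV. Conflict Caused by a Constant Bias

### A. Construction

Place the UAVs on the centerline with $x_1<\dots<x_M$ and all gaps equal to $D+\eta$. The leader, UAV $M$, has maximum speed $\underline v$ and senses exactly. The others have maximum speed $\bar v$ and see every other UAV slightly ahead of where it is:
$$\boldsymbol\delta_{ij}\equiv\eta\,\mathbf e_1\qquad(i<M,\ j\ne i).\tag{5}$$
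All remaining errors are zero. Let $T=3(MD+\eta)/w$ and take $\ell\ge x_M(0)+\bar v(T+1/k_1)+\epsilon_0$. Up to time $T$, no UAV is removed and $\alpha_i=v_{{\rm m},i}$.

Under (5), the front UAV of two consecutive followers measures a smaller gap than the rear one does. The pushing force is therefore amplified along the queue, while saturation prevents the leader from escaping.

### B. Analysis

**Theorem 1.** Suppose $M\ge4$, $r_{\rm a}<3r_{\rm s}$, $20r_{\rm s}\epsilon\le\min\{r_{\rm a}-r_{\rm s},\,3r_{\rm s}-r_{\rm a}\}$ and
$$\eta\ge\max\left\{2\sqrt{\frac{k_2}{w}}\,(M-2)^{-3/2},\ 10r_{\rm s}\epsilon\right\}.\tag{6}$$
Then, in the construction above, the distance $\|\boldsymbol\xi_M-\boldsymbol\xi_{M-1}\|$ falls to
$$\rho=\max\{4r_{\rm s}\sqrt\epsilon-\eta,\ 0\}$$
by time $T$. In particular, $\eta$ is not tolerated.

*Proof.* The hypotheses give $\epsilon\le1/20$, so Lemma 1 applies and $\rho<2r_{\rm s}$. They also give $2d_{\rm p}\ge4r_{\rm s}(1-\epsilon)\ge D$. The UAVs stay on the centerline. Write $d_j=x_{j+1}-x_j$, and suppose for contradiction that $d_{M-1}$ does not reach $\rho$ by time $T$.

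*Step 1: the gaps between followers do not collapse.* We claim that
$$d_j\ge d_{\rm c}+\eta\quad(j\le M-3),\qquad d_{M-2}\ge d_{\rm p}+\eta\tag{7}$$
on $[0,T]$. These inequalities hold initially.

Where (7) holds, the bound $2d_{\rm p}\ge D$ shows that the only nonconsecutive UAVs that can interact are $M-2$ and $M$. The leader is pushed only forward, so $\dot x_M=\underline v$. For $j<M$,
$$\dot x_j={\rm sat}(\bar v+A_j-B_j,\ \bar v).$$
Here $A_1=0$, $A_j=f(d_{j-1}-\eta)$ for $j\ge2$, and $B_j=f(d_j+\eta)$, except that $B_{M-2}$ has the additional term $f(d_{M-2}+d_{M-1}+\eta)$.

By (6), $d_{\rm p}+2\eta\ge2r_{\rm s}+18r_{\rm s}\epsilon$. Lemma 1(i) and (ii) give
$$B_j\le2f(d_{\rm p}+2\eta)\le\frac{5k_2}{2(18r_{\rm s}\epsilon)^2}\le f(d_{\rm c})\qquad(j\le M-2).$$
Since $d_{M-1}+\eta\ge4r_{\rm s}\sqrt\epsilon$, Lemma 1(iii) gives $B_{M-1}\le f(d_{\rm p})$. Hence
$$\text{equality in the $j$th inequality of (7)}\ \Longrightarrow\ A_{j+1}\ge B_{j+1}\ \Longrightarrow\ \dot x_{j+1}=\bar v,\tag{8}$$
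and in that case $\dot d_j\ge0$.

By Nagumo's theorem [10], a solution of a locally Lipschitz system cannot leave a polyhedron if, at every boundary point, each active constraint has nonnegative derivative. This proves (7).

*Step 2: a reference queue.* Let $w'=2w/3$ and $a_0=D$. For $j\ge1$, let $a_j$ be the smallest $a\ge d_{\rm c}$ such that
$$f(a+2\eta)\le w'+f(a_{j-1}).\tag{9}$$
The value $a=a_{j-1}$ satisfies (9), so the sequence is well defined and nonincreasing. We claim that $a_{M-3}=d_{\rm c}$.

Suppose not, and put $m=M-2$. For $1\le j\le m-1$ we then have $a_j>d_{\rm c}$, so (9) is an equality at $a_j$. Monotonicity of $f$ and induction give
$$a_j+2\eta<a_{j-1},\qquad f(a_j+2\eta)\ge jw'.$$
Iterating the first inequality yields $a_j+2\eta>2r_{\rm s}+2\eta(m-j)$. By Lemma 1(i),
$$jw'\le\frac{5k_2}{16\eta^2(m-j)^2}.$$
For $j=\lfloor m/2\rfloor$ we have $j(m-j)^2\ge m^3/8$. Thus $\eta^2\le15k_2/(4wm^3)$, contrary to (6). This proves the claim.

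*Step 3: the followers outrun the leader.* Fix points $x_1^*<\dots<x_{M-1}^*=x_{M-1}(0)$ whose successive gaps are
$$a_1+\eta,\ \dots,\ a_{M-3}+\eta,\ d_{\rm p}+\eta.$$
Let $\mu(t)=\min_{j<M}\big(x_j(t)-x_j^*\big)$, so that $\mu(0)\ge-(M-2)D$.

Suppose $j$ attains the minimum. If $j\ge2$, the gap behind UAV $j$ is at most its reference value. If $j\le M-2$, the gap ahead of it is at least its reference value. There are two cases.

- If $j\le M-3$, then (7) and Lemma 1(i) give $A_j\ge f(a_{j-1})$ and $B_j\le f(a_j+2\eta)$. By (9), $\dot x_j\ge\bar v-w'$.
- If $j\in\{M-2,M-1\}$, the reference value of $d_{j-1}$ equals its lower bound in (7). That bound is therefore attained, and (8) gives $\dot x_j=\bar v$.

Hence $\dot\mu\ge\bar v-w'=\underline v+w/3$ almost everywhere. Since $x_{M-1}\ge x_{M-1}^*+\mu$ and $\dot x_M=\underline v$,
$$d_{M-1}(T)\le(M-1)D+\eta-wT/3<0.$$
This contradicts $d_{M-1}>\rho$. $\square$

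**Remark 2.** The first term in (6) contains none of the radii. Decreasing $\epsilon$, as the guarantee of [1] requires, only decreases $\rho$. Moreover, the distance *measured* by UAV $M-1$ falls to $\max\{4r_{\rm s}\sqrt\epsilon,\eta\}$. When $\eta<2r_{\rm s}$, the controller therefore does not maintain the estimated separation on which the principle of [4] relies.

**Remark 3.** The true positions also come close. Suppose $l_{M-1}=l_M=l$ and $\mathbf v_i(0)=v_{{\rm m},i}\mathbf e_1$. Then $\mathbf e_1^{\rm T}(\mathbf p_M-\mathbf p_{M-1})\le d_{M-1}+w/l$, so the true distance falls to at most $\rho+w/l$.

**Remark 4.** Exact alignment is not needed. For small lateral offsets, adding the constant $(y_i-y_j)\mathbf e_2$ to every $\boldsymbol\delta_{ij}$ produces the same longitudinal motion. The example is nevertheless a worst case, and no claim is made about random errors.

## V. Passing the Tube under Small Errors

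The construction above uses only a single file of UAVs. We now show that planar motion, pressure against the edges and time-varying errors can be more harmful by at most a constant factor.

**Theorem 2.** Suppose that $r_{\rm t}/r_{\rm s}$ is not an integer. There exists $c>0$, depending only on the quantities (2), such that $\eta$ is tolerated whenever $1\le\lambda\le M$ and
$$\max\{\eta,\epsilon\}\le c\sqrt\lambda\,M^{-3/2}.$$

*Proof.* Let $\theta\in(0,1)$ be sufficiently small in terms of (2). The constants $C$ below do not depend on $\theta$. Put
$$\eta_0=\theta^2\sqrt\lambda\,M^{-3/2},\qquad U_0=\frac{\theta\lambda}{\eta_0}=\frac{\sqrt\lambda\,M^{3/2}}{\theta},\qquad c=\frac{\theta^2}{2r_{\rm t}+1}.$$
Then $\eta\le\eta_0$, $\gamma\le\eta_0$ and
$$\lambda\eta_0\le M\eta_0\le\theta^2.\tag{10}$$

Let $n\ge1$ be the number of UAVs not yet removed. All sums below are over these UAVs. Let $\Omega$ be the set of configurations with $U\le U_0$ and all clearances at least $2\eta_0$. Steps 1–3 give estimates valid in $\Omega$.

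*Step 1: clearances.* Let $H$ be the sum of $1/g$ over all contacts. By (4), $H\le C(U/\lambda+n)$. With (10), this gives
$$\eta_0H\le C\theta.\tag{11}$$
For small $\theta$, every clearance is therefore at least $3\eta_0$.

*Step 2: effect of the errors.* Without errors, (1) would equal $\mathbf F_i=\alpha_i(x_i)\mathbf e_1+\mathbf G_i$. Put
$$Q=\sum_i\|\mathbf F_i\|,\qquad E=\sum_i\|\hat{\mathbf F}_i-\mathbf F_i\|,\qquad\alpha_0=\min\{\underline v,\,k_1\epsilon_0\}.$$
We have $\alpha_0\le\alpha_i(x_i)\le\bar v$ and $\sum_i\mathbf e_1^{\rm T}\mathbf G_i=0$. Consequently,
$$Q\ge n\alpha_0,\qquad S+n\le Q+n\bar v+n\le CQ.\tag{12}$$

A pair that is not a contact contributes to neither $\mathbf F_i$ nor $\hat{\mathbf F}_i$, because $\eta_0\le\Delta$. For a contact of clearance $g$, the clearance stays at least $g/2\ge\gamma$ on the segment between the true and measured positions. By (3), its vector term in (1) has Lipschitz constant at most $C\lambda/g^3$ on that segment. Summing and using Lemma 2, we obtain
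$$E\le k_1n\eta_0+C\eta_0H\frac{\lambda}{g_*^2}\le k_1n\eta_0+C\eta_0HS+C\eta_0\lambda H.$$
Since $H\le Cn/g_*$ and $g_*\le2\Delta$, Lemma 2 also gives $\lambda H\le Cn(S+\lambda)$. By (10)–(12),
$$E\le C\theta(S+n)\le C\theta Q.\tag{13}$$

*Step 3: dissipation.* For any vector $\mathbf z$ and any $a\ge\alpha_0$,
$$\mathbf z^{\rm T}{\rm sat}(\mathbf z,a)=\min\{\|\mathbf z\|^2,\,a\|\mathbf z\|\}\ge\alpha_0\|\mathbf z\|-\alpha_0^2/4.$$
Apply this to $\mathbf z=\hat{\mathbf F}_i$. By (12) and (13), for small $\theta$,
$$\sum_i\mathbf F_i^{\rm T}\dot{\boldsymbol\xi}_i\ge\alpha_0Q-\frac{n\alpha_0^2}{4}-2\bar vE\ge\frac{\alpha_0}{2}Q.\tag{14}$$

*Step 4: safety.* From (14),
$$\dot U=-\sum_i\mathbf G_i^{\rm T}\dot{\boldsymbol\xi}_i\le-\frac{\alpha_0}{2}Q+M\bar v^2.$$
Suppose $U\ge U_0/2$. By (3), $U\le C\lambda M/g_*$. Together with Lemma 2, (12) and $\lambda\le M$, this yields
$$\frac{M}{\theta^2}=\frac{U_0^2}{\lambda M^2}\le\frac{C\lambda}{g_*^2}\le C(Q+M).$$
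For small $\theta$, it follows that $\dot U<0$.

Initially $U=0$ and all clearances are at least $\Delta$. Removing a UAV does not increase $U$. Thus $U\le U_0/2$ for as long as the solution is in $\Omega$, and by Step 1 no clearance can fall to $2\eta_0$. The solution therefore never leaves $\Omega$, and all clearances remain positive.

*Step 5: passing.* The function
$$V=U+\sum_i\int_{x_i}^{\ell}\alpha_i(x)\,{\rm d}x$$
is nonnegative and does not increase at removals. While any UAV remains, (12) and (14) give $\dot V=-\sum_i\mathbf F_i^{\rm T}\dot{\boldsymbol\xi}_i\le-\alpha_0^2/2$ almost everywhere. Hence all UAVs are removed in finite time. $\square$

**Corollary 1.** Suppose that $r_{\rm a}<3r_{\rm s}$ and that $r_{\rm t}/r_{\rm s}$ is not an integer. There exists $c>0$, depending only on (2), such that for $M\ge4$, $1\le\lambda\le M$ and $\epsilon\le c\sqrt\lambda\,M^{-3/2}$,
$$c\sqrt\lambda\,M^{-3/2}\le\eta^*(M)\le2\sqrt{\frac{\lambda\bar k_2}{w}}\,(M-2)^{-3/2}.$$

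*Proof.* Decrease the constant of Theorem 2 until the condition on $\epsilon$ in Theorem 1 holds and the first term in (6) is the larger one. Then apply both theorems. $\square$

## VI. A Limit for Every Pairwise Repulsion

With $\lambda=M$, Theorem 2 gives a tolerance of order $1/M$. No other choice of $f$ with a fixed range improves this order. The reason is that small errors can make a slowly compressing queue look evenly spaced to each follower, so that none of them brakes. The use of a slowly varying profile is in the spirit of the impossibility arguments for vehicle strings [7].

**Theorem 3.** Let $R>2r_{\rm s}$, $\kappa=\lceil R/(2r_{\rm s})\rceil-1$ and $M\ge2\kappa+2$. Replace $f$ in (1) by any nonnegative, locally Lipschitz function on $(2r_{\rm s},\infty)$ that vanishes on $[R,\infty)$. Suppose
$$\eta\ge\frac{\kappa^2(R-2r_{\rm s})}{2M-3}.$$
Then, in a sufficiently long tube, there are maximum speeds in $[\underline v,\bar v]$ and errors satisfying Assumption 1 for which a queue with initial gaps $R$ reaches a gap of $2r_{\rm s}$ in finite time.

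*Proof.* Let $\beta=(R-2r_{\rm s})/(2M-3)$ and choose $T\ge(M-1)^2\beta/w$. Put $\tau=\beta t/T$ and
$$v_{{\rm m},j}=\bar v-(j-1)^2\beta/T,\qquad\boldsymbol\xi_j(t)=(jR+v_{{\rm m},j}t)\,\mathbf e_1.\tag{15}$$
The $j$th gap is $R-(2j-1)\tau$. All gaps exceed $2r_{\rm s}$ for $t<T$, and the last one equals $2r_{\rm s}$ at $t=T$. Take $\ell$ so large that, on $[0,T]$, no UAV is removed and $\alpha_j=v_{{\rm m},j}$. It remains to choose errors for which (15) is the solution.

For $j<M$ and $1\le|m|\le\kappa$, let $\boldsymbol\delta_{j,j+m}=m^2\tau\,\mathbf e_1$ whenever UAV $j+m$ exists. Let all other errors be zero. Their norms are at most $\kappa^2\beta\le\eta$. For these $j$ and $m$,
$$\hat{\mathbf z}_{j,j+m}=mR_j\,\mathbf e_1,\qquad R_j=R-2(j-1)\tau>2r_{\rm s}.$$
UAVs more than $\kappa$ places apart are at distance at least $2r_{\rm s}(\kappa+1)\ge R$ and do not interact.

For a follower $j$, the terms from UAVs $j+m$ and $j-m$ cancel whenever both exist. A UAV $j+m$ ahead has no such partner only if $j\le m\le\kappa$. If $j=1$, then $mR_j\ge R$. If $j\ge2$, then $m\ge2$ and $R_j\ge R-2\kappa\beta\ge R/2$, so again $mR_j\ge R$. An unpartnered UAV ahead thus contributes nothing.

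All remaining terms, including those acting on the leader, point forward. Every command therefore saturates to $v_{{\rm m},j}\mathbf e_1$, as (15) requires. $\square$

**Remark 5.** The function $f$ may depend on $M$, need not be monotone, and may blow up at $2r_{\rm s}$. By taking $T$ large, the errors can be made to vary arbitrarily slowly.

## VII. Numerical Example

The 40-UAV simulation in [1] uses $r_{\rm s}=20$ m, $r_{\rm a}=30$ m, $r_{\rm t}=150$ m, $k_2=1$, $l_i=5$ and $\epsilon=10^{-6}$. Its maximum speeds span 9.75 m/s, and its radii satisfy both geometric conditions of Corollary 1.

The table evaluates Theorem 1 and Remark 3 for these parameters, with the queue and the long tube of Section IV. The entries are proved bounds, not simulation results. The filtered distance to be maintained is 40 m.

| $M$ | $w$ | Sufficient bias | Filtered distance reached | True distance reached |
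|---|---|---|---|---|
| 4 | 9.75 m/s | 0.23 m | 0 | at most 1.95 m |
| 40 | 9.75 m/s | 2.8 mm | below 0.08 m | at most 2.03 m |
| 40 | 1 m/s | 8.6 mm | below 0.08 m | at most 0.28 m |

By Theorem 3, no replacement of $f$ with the same range of 50 m keeps 40 UAVs free of conflict under all errors of size 0.13 m.

## VIII. Conclusions

The robustness of the virtual tube controller of [1] necessarily decreases with the number of UAVs when their maximum speeds differ. Under the conditions of Corollary 1, the tolerated sensing error has exact order $M^{-3/2}$ for fixed gains. Gains proportional to $M$ raise it to order $1/M$, and no pairwise repulsion of fixed range does better in this controller. A tolerance independent of $M$ therefore requires a change in the structure of the controller.

Two cases are left open. Theorem 2 does not cover tube widths that are exact multiples of $2r_{\rm s}$, and its constant deteriorates near those widths. Theorem 1 does not cover $r_{\rm a}\ge3r_{\rm s}$.

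## IX. Appendix

### A. Proof of Lemma 1

For $d=2r_{\rm s}+g\in[d_{\rm c},D]$, we have $V_{\rm m}=k_2\sigma(g)/N$, where
$$N=g+\epsilon_{\rm m}d=(1+\epsilon_{\rm m})(g+g_0),\qquad g_0=\frac{2r_{\rm s}\epsilon_{\rm m}}{1+\epsilon_{\rm m}}\le\frac{\Delta}{10}.$$
Consequently,
$$f=k_2\left(\frac{(1+\epsilon_{\rm m})\sigma}{N^2}+\frac{|\sigma'|}{N}\right).\tag{16}$$

(i) Put $u=g/\Delta$ and $u_0=g_0/\Delta$. Polynomial division gives
$$\frac{1-3u^2+2u^3}{u+u_0}=\frac{1-3u_0^2-2u_0^3}{u+u_0}+2u^2+(\text{an affine function of }u).$$
This is convex because $u_0\le1/10$. Hence $f$ is nonincreasing on $[d_{\rm c},D]$, and it vanishes from $D$ onward. By (16) and $N\ge(1+\epsilon_{\rm m})g$,
$$f\le\frac{k_2}{g^2}\big(\sigma+g|\sigma'|\big)=\frac{k_2}{g^2}\big(1+3u^2-4u^3\big)\le\frac{5k_2}{4g^2}.$$

(ii) At $d_{\rm c}$ we have $u\le1/10$, so $\sigma\ge0.97$. Also $N\le2r_{\rm s}\epsilon(2+\epsilon)\le5r_{\rm s}\epsilon$. The claim follows from (16).

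(iii) Let $d_-=2r_{\rm s}(1-\epsilon)$. For $d\le d_-$ we have $V_{\rm m}=k_2/(\epsilon_{\rm m}d)$, so $V_{\rm m}(d_-)\ge k_2/(2r_{\rm s}\epsilon_{\rm m})$. At $d_{\rm c}$ we have $N\ge4r_{\rm s}\epsilon_{\rm m}$, so $V_{\rm m}(d_{\rm c})\le k_2/(4r_{\rm s}\epsilon_{\rm m})$.

Let $d_{\rm p}$ maximize $f$ on $[d_-,d_{\rm c}]$, an interval of length $4r_{\rm s}\epsilon$. By the mean value theorem,
$$f(d_{\rm p})\ge\frac{k_2}{16r_{\rm s}^2\,\epsilon\,\epsilon_{\rm m}}.$$
For $4r_{\rm s}\sqrt\epsilon\le d\le d_-$, the value $f(d)=k_2/(\epsilon_{\rm m}d^2)$ does not exceed this bound. For $d\ge d_{\rm c}$, part (i) gives $f(d)\le f(d_{\rm c})\le f(d_{\rm p})$. $\square$

### B. Proof of Lemma 2

The proof tests the forces against virtual displacements, a standard method in the rigidity theory of packings [11]. The excluded widths are those at which a row of safety discs exactly spans the tube. They are also the critical widths for discs in a strip [12].

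If there is no contact, the claim is trivial. Otherwise write
$$\mathbf G_i=\sum_{j\ne i}\varphi_{ij}\mathbf n_{ij}-\varphi_{i0}\,{\rm sgn}(y_i)\,\mathbf e_2,\qquad\mathbf n_{ij}=\frac{\boldsymbol\xi_i-\boldsymbol\xi_j}{\|\boldsymbol\xi_i-\boldsymbol\xi_j\|},$$
where $\varphi_{ij}=\varphi_{ji}\ge0$ and $\varphi_{i0}\ge0$ are the repulsions from UAV $j$ and from the edge.

*Longitudinal forces.* Suppose $x_i>x_j$, and sum $\mathbf e_1^{\rm T}\mathbf G_k$ over all $k$ with $x_k\ge x_i$. Terms within this group cancel, and terms from UAVs behind it are nonnegative. Hence $\varphi_{ij}\mathbf e_1^{\rm T}\mathbf n_{ij}\le S$. Since $\varphi_{ij}=0$ beyond distance $D$, every pair satisfies
$$\varphi_{ij}|x_i-x_j|\le DS.\tag{17}$$

*Lateral forces.* Because $r_{\rm t}/r_{\rm s}$ is not an integer, we may define
$$\psi(y)=\frac{y}{2r_{\rm s}}-\left(1+\frac{b}{2r_{\rm s}}\right)\frac{\sin(\pi y/r_{\rm s})}{\sin(\pi b/r_{\rm s})}.$$
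This function is odd and Lipschitz, and it satisfies
$$\psi(y+2r_{\rm s})=\psi(y)+1,\qquad\psi(b)=-1.$$
A lateral displacement by $\psi$ thus separates UAVs that touch side by side, and also moves UAVs away from the edges they touch.

Let $x_*$ be the abscissa of a UAV in a contact of clearance $g_*$, and let $\varphi_*$ be the repulsion of that contact. Put
$$\chi_i=\max\{0,\,1-|x_i-x_*|/D\},\qquad\mathbf q_i=\chi_i\,\psi(y_i)\,\mathbf e_2.$$
Since $\|\mathbf q_i\|\le C$,
$$CS\ge\sum_i\mathbf G_i^{\rm T}\mathbf q_i=\sum_{i<j}\varphi_{ij}\,\mathbf n_{ij}^{\rm T}(\mathbf q_i-\mathbf q_j)-\sum_i\varphi_{i0}\,\chi_i\,\psi(|y_i|).\tag{18}$$

Consider a contact of two UAVs with clearance $g$, labeled so that $y_i\ge y_j$, and let $h=|x_i-x_j|$. Then $2r_{\rm s}+g-h\le y_i-y_j\le2r_{\rm s}+g$. It follows that
$$|\psi(y_i)-\psi(y_j)-1|\le C(g+h),\qquad|\mathbf e_2^{\rm T}\mathbf n_{ij}-1|\le Ch,\qquad|\chi_i-\chi_j|\le Ch.$$
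Therefore
$$\mathbf n_{ij}^{\rm T}(\mathbf q_i-\mathbf q_j)\ge\max\{\chi_i,\chi_j\}-C(g+h).$$
For an edge contact of clearance $g$, the identity $\psi(b)=-1$ gives $-\chi_i\psi(|y_i|)\ge\chi_i-Cg$.

Only contacts involving a UAV with $|x_i-x_*|<D$ contribute to (18). There are at most $C$ of these, because the safety discs are disjoint and lie in the tube. Each has $\varphi g\le C\lambda/g_*$ by (3), and each contact of two UAVs has $\varphi h\le DS$ by (17). The chosen contact contains a UAV with $\chi_i=1$. Thus (18) gives
$$\varphi_*\le CS+C\lambda/g_*.$$
By (4),
$$\frac{\lambda}{g_*^2}\le C(S+\lambda)+\frac{C\lambda}{g_*}.$$
Finally, $C/g_*\le1/(2g_*^2)+C^2/2$, so the last term can be absorbed. This proves the lemma. $\square$
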